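# Safety-Critical Formation Control of Non-Holonomic Robots with Certified Inputs behind a Curvature-Bounded Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a formation controller for non-holonomic robots whose safety guarantee holds under hard limits on speed, acceleration and turn rate. Each follower uses its own speed and the range and bearing of one predecessor, with no communication, estimator or optimization. We assume that the leader's turning radius exceeds an explicit bound, that the robots start in an explicit set containing the desired formation, and that each desired gap varies by a factor below $4/3$ over the certified speed range. A recursion along the formation tree then bounds all inputs, tracking errors and barrier functions for all time. Convergence is exponential when the leader cruises on a line or a circle. If the robots start in formation, the lateral offsets are moderate, and the turning radius is at least three times the formation size, then every robot stays in a lane whose edges we determine exactly. Collision avoidance for all pairs follows when robots on different branches have separated lanes. The required actuator margins are controlled by the ratio of formation size to turning radius, whatever the number of robots.

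## I. Introduction

Robot teams in warehouses and in the field often have to hold a formation using onboard sensors alone. A collision-avoidance guarantee for such a team is useful only if the motors can deliver the commands on which it rests. This is hard to check in a deep formation, because each robot's maneuvers become the disturbance for the next.

Bohara and Farzan [1] combine a velocity estimator with closed-form control barrier function (CBF) laws. Their main theorem gives safety on each edge of the formation graph, and exponential tracking of a predecessor with constant velocity. It leaves three questions open: (i) feasibility under input limits is assumed; (ii) pairs not joined by an edge have no guarantee; and (iii) string stability is proved only on a straight line.

The closest work on (i) is by Consolini, Morbidi, Prattichizzo and Tosques [2], [3], who propagate speed and curvature bounds along a tree of unicycles. There, speed is an input, spacing is constant, and the law uses the predecessor's velocity. External positivity gives collision avoidance for time-headway platoons in one dimension [4], [5]. On (ii), barrier certificates cover all pairs of acceleration-limited double integrators, using neighbors' velocities and online optimization [6]. A recent communication-free scheme lets the leader plan around obstacles using the followers' expected positions [7]. On (iii), recent planar results concern linearized models, and either use communication [8] or show that a standard onboard design cannot attenuate path errors [9].

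We address all three questions in the nonlinear model of [1]. The main tool is a steering law under which a suitable function of the follower's curvature is a running average of the predecessor's curvature, even while speeds and gaps vary. The contributions are:

i. Explicit bounds on all inputs, errors and barrier functions, which replace the feasibility assumption of [1] (Theorem 1), and exponential convergence on lines and circles (Theorem 2). These require a sufficiently large turning radius, an explicit initial set, and a gap ratio below $4/3$.

ii. Exact worst-case lanes around the leader's path, and all-pairs safety when different branches have separated lanes (Theorem 3). These also require a start in formation, moderate lateral offsets, and a turning radius of at least three formation sizes. The margins do not depend on the number of robots (Corollary 1).

iii. Nonlinear string stability of steering under the assumptions of Theorem 1 (Proposition 1). In the small-angle model, our steering law is the only memoryless one that avoids amplification for every gap history (Proposition 2).

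## II. Problem Description

As in the theorems of [1], measurements are exact and the robots do not communicate.

### A. Formation Control

Robot $0$ is the leader. Each follower $i\in\{1,\dots,N\}$ has one predecessor $p$, and these edges form a tree rooted at $0$. Let $(d_x,d_y)$ be the predecessor's position in the follower's frame. The goal is
$$d_x=a_i+Tv_i,\qquad d_y=b_i,$$
where $T>0$ is the time headway and $a_i,b_i$ are the setpoints $d_x^*,d_y^*$ of [1]. The robots are *in formation* if these equalities hold and all speeds and headings agree. For a safety distance $d_s>0$, the barrier functions are
$$h_1=d_x-d_s-Tv_i,\qquad h_2=\operatorname{sgn}(b_i)\,d_y-d_s,$$
the second being used only when $b_i\ne0$.

In [1] a follower may have different longitudinal and lateral predecessors. The same straight-line formation is obtained by keeping the longitudinal predecessor and taking $b_i$ to be the desired lateral offset from it.

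### B. Predecessor-Follower Dynamics

Identify the plane with $\mathbb C$, with imaginary unit $\mathrm j$ and Euclidean inner product $\langle\cdot,\cdot\rangle$. A robot with position $z$ and unit heading $\mathbf e$ obeys $\dot z=v\mathbf e$, $\dot{\mathbf e}=\mathrm j\omega\mathbf e$ and $\dot v=u$. On a single edge we drop the index $i$ and mark the predecessor's signals with a superscript $p$. With relative heading $\psi$,
$$\dot d_x=v^p\cos\psi-v+d_y\omega,\qquad \dot d_y=v^p\sin\psi-d_x\omega,\qquad \dot\psi=\omega^p-\omega. \tag{1}$$
Every follower must respect
$$0\le v\le v_{\max},\qquad |u|\le u_{\max},\qquad |\omega|\le\omega_{\max}. \tag{2}$$
The leader may use any measurable inputs such that
$$\underline V_0\le v_0\le\overline V_0,\qquad |u_0|\le U_0,\qquad \omega_0=\kappa_0v_0,\qquad |\kappa_0|\le 1/R_0. \tag{3}$$
Here $\underline V_0\ge0$, and $\underline V_0=0$ allows stop-and-go motion.

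*Remark 1 (Some restrictions are necessary).* Under (2), no controller can in general keep $\{h_1\ge0\}$ invariant. If $d_y=0$, $h_1=0$, $v^p=0$ and $v>Tu_{\max}$, then $\dot h_1<0$ for every admissible input. Also, a predecessor that keeps pointing at the follower reduces the range at rate at least $v^p$ while $h_1\ge0$, and needs only $|\omega^p|\le v_{\max}/d_s$ to do so. Both the initial states and the predecessor's motion must therefore be restricted.

### C. String Stability

An edge is string stable in a given signal and norm if its gain from predecessor to follower is at most one. In [1] the signal is the speed on a straight line and the norm is $\mathcal L_2$. On curved paths an outer robot has to move faster than its predecessor, so there we study the turn rate and the curvature.

## III. Estimator-Free Safety-Critical Controller

### A. Controller Design

Choose a gain $g\ge8/T^2$ and a length $\ell=\ell_i>0$ for each follower. The control law is
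$$u=g\,(d_x-a-Tv),\qquad \omega=\kappa v,\qquad \kappa=\frac{2(d_y-b)}{d_x^2+d_y^2-b^2-\ell^2}. \tag{4}$$
The first law is a linear optimal-velocity law [10], tuned for external positivity in the spirit of [4]. For $b=\ell=0$ the second would be pure pursuit [11]. We instead take $\ell$ somewhat below the smallest gap. Define $T_1\ge T_2>0$ by $T_1+T_2=T$ and $T_1T_2=1/g$.

The remaining quantities serve only the analysis. Put $\tau=\ell/\sqrt2$ and
$$x=d_x,\qquad y=d_y-b,\qquad m=\tfrac12(x^2+y^2-\ell^2),\qquad \kappa_q=y/m .$$
Then $\kappa=\kappa_q/(1+b\kappa_q)$. The point $q=z+\mathrm jb\,\mathbf e$ sees the predecessor at $(x,y)$, and
$$\dot q=v_q\mathbf e,\qquad v_q=\frac{v}{1+b\kappa_q},\qquad \omega=\kappa_qv_q .$$
Let $Z=1+\mathrm j\kappa_q(x+\mathrm jy)$. Since $y=m\kappa_q$, we have $|Z|^2=1+\ell^2\kappa_q^2$. Define
$$\lambda=1/|Z|,\qquad \phi=\arg Z,\qquad k=\lambda\kappa_q,\qquad \chi=\psi-\phi,\qquad \mu=k+\chi/\tau ,$$
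so that $\lambda^2=1-\ell^2k^2$ and $\sin\phi=kx$.

For $k\neq0$, the follower's turning center is
$$q+\mathrm j\mathbf e/\kappa_q=z^p+\mathrm j\exp(\mathrm j\phi)\,\mathbf e/k. \tag{5}$$
Thus $k$ is the curvature of the circle about this center through the predecessor, and $\chi$ is the angle at which the predecessor crosses that circle.

### B. Curvature Dynamics

We use a standard comparison principle for cooperative systems.

**Lemma 1.** *Let $\xi_1,\xi_2$ be locally absolutely continuous, let $A,B,C\ge0$ depend on time, and suppose that almost everywhere*
$$\dot\xi_1=A(\xi_2-\xi_1),\qquad \dot\xi_2=B(\xi_1-\xi_2)+C(r-\xi_2). \tag{6}$$

*(a) A closed interval that contains $\xi_1(0)$, $\xi_2(0)$ and all values of $r$ contains $\xi_1,\xi_2$ for all time. Its lower bound is preserved even if both equalities in (6) are replaced by $\ge$.*

*(b) Suppose that eventually $A,C\ge c_1>0$ and $A,B,C\le c_2$. If $r\to r_*$ exponentially, then $\xi_1,\xi_2\to r_*$ exponentially.*

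*Proof.* Almost everywhere, the derivative of a finite minimum or maximum equals that of an active term. If $r\ge r_0$, it follows that $\min\{\xi_1,\xi_2,r_0\}$ is nondecreasing. The upper bound is symmetric, which proves (a).

For (b), take $r_*=0$, $c_3=c_1/(2c_2)$ and $M=\max\{|\xi_1|/(1+c_3),|\xi_2|\}$. If the first term is active, then $\dot M\le-c_1c_3M/(1+c_3)$. If the second is active, then $\dot M\le-c_1M/2+c_2|r|$. ∎

Let $\mathcal O$ be the open set of edge states $(x,y,\psi,v)$ with
$$\ell<x<\tfrac43\ell,\qquad |y|<\ell,\qquad |k|,|\mu|<\tfrac1{2\ell},\qquad 1+b\kappa_q>0 .$$

**Lemma 2.** *Let $\omega^p=\kappa^pv^p$. There are continuous positive functions $A,B$ on $\mathcal O$ such that the steering law in (4) gives*
$$\dot k=v^pA\,(\mu-k),\qquad \dot\mu=v^p\big[B\,(k-\mu)+(\kappa^p-\mu)/\tau\big]. \tag{7}$$
*Moreover, on $\mathcal O$,*
$$m<\tau(x-\tau)<\frac{\ell^2}2,\qquad |y|\le\frac{|k|(x^2-\ell^2)}{1.6}\le\frac{|k|\ell^2}{2},\qquad |\psi|\le\arcsin\big(x\max\{|k|,|\mu|\}\big). \tag{8}$$

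*Proof.* Equation (1) reads $\dot x+\mathrm j\dot y=v^p\exp(\mathrm j\psi)-v_qZ$. Hence
$$m\dot\kappa_q=\dot y-\kappa_q\dot m=\operatorname{Im}\big[\bar Z(\dot x+\mathrm j\dot y)\big]=v^p\sin\chi/\lambda ,$$
and the follower's speed has cancelled. Using $\operatorname{Re}[(x+\mathrm jy)\bar Z]=x$, we also get
$$\dot\phi=\operatorname{Im}(\dot Z/Z)=\lambda^2x\dot\kappa_q+v^pk\cos\chi-\omega .$$
Since $dk/d\kappa_q=\lambda^3$,
$$\dot k=v^p\,\frac{\lambda^2\sin\chi}{m},\qquad \dot\chi=v^p\Big(\kappa^p-k\cos\chi-\frac{x\lambda\sin\chi}{m}\Big).$$
Substituting $\chi=\tau(\mu-k)$ gives (7) with
$$A=\frac{\tau\lambda^2}{m}\,\frac{\sin\chi}{\chi},\qquad B=\frac{\sin\chi}{\chi}\cdot\frac{\tau\lambda(x-\tau\lambda)-m\big(\chi\cot\chi+\tau\mu\tan\frac\chi2\big)}{\tau m},$$
extended continuously at $\chi=0$.

For the estimates, scale lengths so that $\ell=1$. On $\mathcal O$ we have $\lambda>\sqrt3/2$ and $|\kappa_qy|<1$. Thus $\cos\phi>0$, and
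$$\cos\phi>\frac{\sqrt5}3,\qquad \frac{\cos^2\phi}{\lambda^2}=\frac{1-k^2x^2}{1-k^2}\ge\frac{20}{27}.$$
The definition of $m$ gives $m(2-\kappa_qy)=x^2-1$, so
$$m=\frac{x^2-1}{1+\cos\phi/\lambda}\le\frac{x^2-1}{1.86},\qquad y=\frac{k(x^2-1)}{\lambda+\cos\phi}.$$
This proves the bound on $y$.

Next, $|\chi|<1/\sqrt2$, so $|\tan(\chi/2)|\le0.53|\chi|$. Together with $|\tau\mu|<1/(2\sqrt2)$, this gives
$$\chi\cot\chi+\tau\mu\tan\tfrac\chi2\le1-\chi^2/3+|\chi|/5\le1.03 .$$
The function
$$\lambda x/\sqrt2-\lambda^2/2-1.03\,(x^2-1)/1.86$$
is concave in each of $\lambda$ and $x$. It exceeds $0.01$ at the four corners of $[\sqrt3/2,1]\times[1,4/3]$, so it is positive on this rectangle. Hence $B>0$. Its positivity at $\lambda=1$ gives $m<\tau(x-\tau)$, and $x<2\tau$ gives $\tau(x-\tau)<1/2$.

Finally, $\psi=[\arcsin(kx)-\tau k]+\tau\mu$. The bracket is odd and increasing in $k$ because $x>\tau$, which gives the bound on $\psi$. ∎

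### C. Input Feasibility, Safety and Tracking

Set $R_0^\pm=R_0$. For a follower $i$ with predecessor $p$, define
$$
\begin{gathered}
R_i^\pm=\sqrt{(R_p^\pm)^2-\ell_i^2}\pm b_i,\qquad \rho_i=\min\{R_i^+,R_i^-,R_p^+,R_p^-\},\qquad \varepsilon_i=\frac{|b_i|}{\rho_i}+\frac{2\ell_i^2}{\rho_i^2},\\
\underline V_i=(1-\varepsilon_i)\underline V_p,\qquad \overline V_i=\frac{\overline V_p}{1-\varepsilon_i},\qquad U_i=U_0+\frac{2(\overline V_i-\overline V_0)}{T_1}.
\end{gathered} \tag{9}
$$
The signs $+$ and $-$ refer to left and right turns. The first formula is the classical steady-turn relation for a rigid trailer with a lateral offset; see [2], [3], [12] for related bounds. Here it will apply to a link whose length changes with speed. We require that the radii be real and positive and that
$$\varepsilon_i<\tfrac12,\qquad \ell_i<a_i+T\underline V_i,\qquad a_i+T\overline V_i<\tfrac43\ell_i. \tag{10}$$

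With $u$ given by (4), put
$$\sigma=v+Tu/2,\qquad \nu=(v^p-v-T_2u)/T_1 .$$
Let $\mathcal I_i$ be the set on which
$$v,\sigma\in[\underline V_i,\overline V_i],\qquad |y|<\ell_i,\qquad k,\mu\in\Big[-\frac1{R_p^-},\frac1{R_p^+}\Big],\qquad |\nu|\le\frac{U_i+U_p}2,\qquad |u|\le U_i .$$
Robots in formation at any speed in $[\underline V_0,\overline V_0]$ satisfy these conditions, since then $y=k=\mu=u=\nu=0$.

**Theorem 1.** *Let the leader satisfy (3), let (10) hold for every follower, and let every edge start in $\mathcal I_i$. Under (4), the solution exists and every edge stays in $\mathcal I_i$ for all $t\ge0$. Moreover:*

*(a) Each follower satisfies*
$$\underline V_i\le v_i\le\overline V_i,\qquad |u_i|\le U_i,\qquad -1/R_i^-\le\kappa_i\le1/R_i^+ .$$
*Hence (2) holds whenever $\overline V_i\le v_{\max}$, $U_i\le u_{\max}$ and $\overline V_i/\rho_i\le\omega_{\max}$.*

*(b) The tracking errors satisfy*
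$$|d_x-a_i-Tv_i|\le\frac{U_i}{g},\qquad |d_y-b_i|\le Y_i:=\frac{(a_i+T\overline V_i)^2-\ell_i^2}{1.6\,\rho_i}.$$

*(c) If $a_i\ge d_s+U_i/g$, then $h_1\ge0$ for all time. If $|b_i|\ge d_s+Y_i$, then $h_2\ge0$ for all time.*

*Proof.* We use induction along the tree. Assume that the predecessor satisfies the bounds in (a), as the leader does by (3).

We first check that $\mathcal I_i$ lies in $\mathcal O$. The longitudinal law gives
$$x=a+\Big(T-\frac2{gT}\Big)v+\frac2{gT}\,\sigma. \tag{11}$$
Thus $v,\sigma\in[\underline V_i,\overline V_i]$ implies $x\in[a+T\underline V_i,a+T\overline V_i]\subset(\ell,4\ell/3)$. Also, $\varepsilon_i<1/2$ gives $\rho_i>2\ell$.

Put $S^\pm=\sqrt{(R_p^\pm)^2-\ell^2}$. If $k\in[-1/R_p^-,1/R_p^+]$, then $\kappa_q\in[-1/S^-,1/S^+]$. At the ends of this interval, $1+b\kappa_q$ equals $R_i^-/S^-$ and $R_i^+/S^+$, so it is positive throughout. Hence $\mathcal I_i$ lies in $\mathcal O$. Since $\kappa$ increases with $\kappa_q$, we also get $\kappa\in[-1/R_i^-,1/R_i^+]$.

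Now consider the maximal time interval on which the edge stays in $\mathcal O$. By (7) and Lemma 1, $k$ and $\mu$ stay in $[-1/R_p^-,1/R_p^+]$, so the curvature bound holds. Put $\delta=\kappa d_y$. By (8),
$$|\delta|\le\frac{|b|}{\rho_i}+\frac{\ell^2}{2\rho_i^2},\qquad 1-\cos\psi=\frac{\sin^2\psi}{1+\cos\psi}\le\frac{3\ell^2}{2\rho_i^2}.$$
Therefore
$$|\delta|+1-\cos\psi\le\varepsilon_i<\tfrac12. \tag{12}$$

From $\dot x=v^p\cos\psi-(1-\delta)v$ and $\dot u=g(\dot x-Tu)$ we obtain
$$\dot v=\frac2T(\sigma-v),\qquad \dot\sigma=\Big[\frac{gT}2(1+\delta)-\frac2T\Big](v-\sigma)+\frac{gT}2(1-\delta)(r-\sigma), \tag{13}$$
where $r=v^p\cos\psi/(1-\delta)$. The coefficients are nonnegative because $gT^2\ge8$. By (12), $(1-\varepsilon_i)v^p\le r\le v^p/(1-\varepsilon_i)$, so $r\in[\underline V_i,\overline V_i]$. Lemma 1 keeps $v$ and $\sigma$ in this interval.

These bounds, together with (11) and $|y|\le\ell/4$, confine the state to a compact subset of $\mathcal O$. The maximal interval is therefore $[0,\infty)$.

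To bound the acceleration, put $\eta=\delta v-v^p(1-\cos\psi)$, so that $\dot x=v^p-v+\eta$. Direct substitution gives
$$T_1\dot\nu=u^p-\nu-\eta/T_1,\qquad T_2\dot u=\nu-u+\eta/T_1 .$$
By (12) and (9),
$$|\eta|\le\varepsilon_i\overline V_i=\overline V_i-\overline V_p=T_1(U_i-U_p)/2 .$$
The first equation therefore preserves $|\nu|\le(U_i+U_p)/2$, and the second then preserves $|u|\le U_i$. This proves invariance and (a), and closes the induction.

Part (b) follows from (4), (8) and (11). Part (c) follows from (b). ∎

*Remark 2 (Choice of gain).* Since $T_1$ increases with $g$, a larger gain never increases the certified inputs. The longitudinal error can thus be made arbitrarily small, and any setpoint $a_i>d_s$ can be certified for $h_1$. The lateral bound $Y_i$ does not shrink with $g$, unlike its counterpart in [1]. It shrinks with the curvature and with the excess of the gap over $\ell_i$.

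**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $v_0>0$ and $\kappa_0$ are constant from some time on. Then every $v_i$ and $\kappa_i$ converges exponentially, and $d_x-a_i-Tv_i\to0$ exponentially.*

*(a) If $\kappa_0=0$, then $v_i\to v_0$, $\psi\to0$ and $d_y\to b_i$ exponentially on every edge.*

*(b) If $\kappa_0\ne0$, every follower converges to a circle concentric with the leader's. For $\kappa_0=\pm1/R_0$ its radius is $R_i^\pm$, so the curvature bounds of Theorem 1 are sharp for (4).*

*Proof.* Assume inductively that $v^p\to v_*>0$ and $\kappa^p\to\kappa_*$ exponentially. The edge stays in a compact subset of $\mathcal O$, so Lemma 1(b) applies to (7). Thus $k,\mu\to\kappa_*$ and $\chi\to0$ exponentially. The definitions give
$$\kappa=\frac{k}{\lambda+bk},\qquad 1-\delta=\frac{\cos\phi}{\lambda+bk},\qquad r=v^p(\lambda+bk)\,\frac{\cos(\phi+\chi)}{\cos\phi}.$$
Hence $\kappa$ converges exponentially, and so does $r$, with limit
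$$v_*\Big(\sqrt{1-\ell^2\kappa_*^2}+b\kappa_*\Big)>0 .$$
By Lemma 1(b) applied to (13), $v$ and $\sigma$ converge exponentially to this limit. Thus $u\to0$ exponentially, and the induction closes.

If $\kappa_*=0$, then (8) gives (a). Otherwise (5) shows that the distance between the two turning centers tends to zero. For $\kappa_*=\pm1/R_p^\pm$, the limit of $\kappa$ is $\pm1/R_i^\pm$. ∎

### D. All-Pairs Safety

Robots on different branches may be close in the plane and far apart in the tree. We separate them by their offsets from the leader's path. Define the formation size
$$D=\max_{\text{branches}}\ \sum_{i\in\text{branch}}\big(\sqrt2\,\ell_i+|b_i|\big),$$
where a branch consists of the followers on a path from the root to a leaf.

Write $R=R_0$. Let $\Gamma(s)$ be the leader's path, parameterized by arc length and extended by straight rays at any finite end. Let $\mathbf t$ be its unit tangent and $\kappa_\Gamma$ its curvature. Let $c^\pm(s)=\Gamma(s)\pm\mathrm jR\,\mathbf t(s)$ be the centers of its left and right tangent discs of radius $R$. The next lemma is a form of the classical rolling-disc property of curves of bounded curvature (compare [13]).

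**Lemma 3.** *Fix $s_0$ and let $J=[s_0-2R/3,s_0+2R/3]$. Every $\zeta$ with $|\zeta-\Gamma(s_0)|<R/3$ has a unique representation*
$$\zeta=\Gamma(s)+\mathrm j\,n(\zeta)\,\mathbf t(s),\qquad s\in J,\quad n(\zeta)\in\mathbb R .$$
*Its foot $s$ satisfies $|s-s_0|<R\arcsin\frac13$, and*
$$|\zeta-c^\pm(s')|\ge R\mp n(\zeta)\qquad\text{for all }s'\in J, \tag{14}$$
*with equality at $s'=s$. The function $n$ is $1$-Lipschitz and differentiable, with gradient $\mathrm j\mathbf t(s)$.*

*Proof.* On $J$ we have $|\zeta-\Gamma(s)|<R$. Thus $\langle\zeta-\Gamma(s),\mathbf t(s)\rangle$ has derivative $-1+\kappa_\Gamma\langle\zeta-\Gamma,\mathrm j\mathbf t\rangle<0$ almost everywhere. For $s\in J$ with $s\ge s_0$,
$$\langle\Gamma(s)-\Gamma(s_0),\mathbf t(s)\rangle\ge R\sin\frac{s-s_0}R ,$$
and the reverse inequality holds for $s\le s_0$. So there is exactly one zero, and it lies in the stated range.

Since $(c^\pm)'=(1\mp R\kappa_\Gamma)\mathbf t$ and $c^+(s')-c^-(s')$ is normal to $\mathbf t(s')$,
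$$\frac{\partial}{\partial s'}\frac{|c^+(s')-c^-(s)|^2}{2}=\big(1-R\kappa_\Gamma(s')\big)\int_s^{s'}\big(1+R\kappa_\Gamma(\bar s)\big)\langle\mathbf t(\bar s),\mathbf t(s')\rangle\,d\bar s .$$
The integrand is nonnegative because $J$ is shorter than $\pi R/2$. Hence $|c^+(s')-c^-(s)|\ge2R$ on $J\times J$. At the foot we have $|\zeta-c^\mp(s)|=R\pm n(\zeta)$, so the triangle inequality gives (14).

Finally, (14) gives
$$R-|\zeta'-c^+(s)|\le n(\zeta')\le|\zeta'-c^-(s)|-R$$
for every $\zeta'$ in the ball. Both bounds are $1$-Lipschitz. At $\zeta'=\zeta$ they equal $n(\zeta)$ and have gradient $\mathrm j\mathbf t(s)$, which proves the last claim. ∎

We apply the lemma with $\Gamma(s_0)$ equal to the leader's current position. Feet are interior to $J$, so $n$ is locally unchanged as $s_0$ moves. Define the *lane* of robot $i$ as
$$\Lambda_i=[\,R_i^--R_0,\ R_0-R_i^+\,].$$

**Theorem 3.** *Assume (3) and (10). Let the robots start in formation, and let $R_0\ge3D$ and $|b_i|\le\frac32\ell_i$ for all $i$. Then, under (4), for all $t\ge0$:*

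*(a) Every robot satisfies $n(z_i)\in\Lambda_i$. If $\overline V_0>0$, no smaller closed interval has this property for all such motions.*

*(b) If $i'$ is an ancestor of $i$, then $\langle z_{i'}-z_i,\mathbf e_i\rangle$ is at least the gap $d_x$ of follower $i$.*

*(c) Suppose that $a_i\ge d_s+U_i/g$ for all $i$, and that $\operatorname{dist}(\Lambda_i,\Lambda_{i'})\ge d_s$ whenever neither of two distinct robots $i,i'$ is an ancestor of the other. Then every two robots are at least $d_s$ apart.*

*Proof.* Theorem 1 applies. For each follower put $w=q+\tau\mathbf e$. By (8),
$$|z^p-w|\le|z^p-q|=\sqrt{2m+\ell^2}<\sqrt2\,\ell .$$
So all points $z,q,w$ lie at distance less than $D\le R/3$ from the leader, and Lemma 3 applies to them.

By (9), every radius is at least $R-D\ge2R/3$. Hence (8) gives $|\psi|\le\arcsin(2\ell/R)$ on each edge. Since $\arcsin$ is superadditive, along any branch
$$\sum|\psi|\le\arcsin(\sqrt2/3)<0.5. \tag{15}$$

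(a) By reflection it suffices to prove the upper bound. Assume inductively that $n(z^p)\le R-R_p^+$, which is true for the leader.

For a fixed point $c$, write $q-c=(X_1+\mathrm jX_2)\mathbf e$ and define
$$F_c=|q-c|^2+2\tau^2,\qquad H_c=|w-c|^2+\tau^2,\qquad Q_c=|z^p-c|^2 .$$
Using $y=m\kappa_q$ and $x^2+y^2=2m+2\tau^2$, we find
$$H_c=F_c+2\tau X_1,\qquad Q_c=F_c+2xX_1+2m(1+\kappa_qX_2).$$
Also $\dot F_c=2v_qX_1$ and $\dot X_1=v_q(1+\kappa_qX_2)$. Therefore
$$\dot F_c=\frac{v_q}{\tau}(H_c-F_c),\qquad \dot H_c=v_q\,\frac{\tau(x-\tau)-m}{\tau m}\,(F_c-H_c)+v_q\,\frac{\tau}{m}\,(Q_c-H_c). \tag{16}$$
All coefficients are nonnegative by (8).

Let $F,H,Q$ be the minima of $F_c,H_c,Q_c$ over $c\in c^+(J)$. By (14),
$$F=(R-n(q))^2+2\tau^2,\qquad H=(R-n(w))^2+\tau^2,\qquad Q=(R-n(z^p))^2\ge(R_p^+)^2 .$$
By the gradient formula in Lemma 3, $\dot F=\dot F_c$ when $c$ is the center at the foot of $q$. Likewise, $\dot H=\dot H_c$ when $c$ is the center at the foot of $w$. Replacing the other terms in (16) by their minima shows that $(F,H,Q)$ satisfies (16) with $\ge$ in place of equality.

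Initially $n(q)=n(w)=n(z^p)$, so Lemma 1(a) gives $F,H\ge(R_p^+)^2$ for all time. With $S=\sqrt{(R_p^+)^2-\ell^2}$, this says
$$R-n(q)\ge S,\qquad (R-n(w))^2\ge S^2+\tau^2. \tag{17}$$
If $b\le0$, then $n(z)\le n(q)+|b|\le R-R_i^+$, as required.

Now let $b>0$. Let $\alpha$ be the angle from the tangent at the foot of $z$ to $\mathbf e$, so that $\frac d{dt}n(z)=v\sin\alpha$. By (15) and Lemma 3, $|\alpha|<0.5+\arcsin\frac13<0.84$.

Suppose that at some time $n(z)>R-R_i^+$ and $\alpha>0$. Put $r_z=R-n(z)$, so that $b<2R/3<r_z<S+b$. Let $c$ be the left center at the foot of $z$. Since
$$b\tan(\alpha/2)\le1.5\,\ell\tan0.42<\tau ,$$
we obtain
$$|w-c|^2=(r_z-b)^2+\tau^2-2r_z\sin\alpha\,\big(\tau-b\tan\tfrac\alpha2\big)<S^2+\tau^2 .$$
This contradicts (14) and (17). Thus $n(z)$ cannot increase while it exceeds $R-R_i^+$. Initially $n(z)=n(z^p)-b\le R-R_i^+$, so the bound holds for all time.

By Theorem 2(b), steady turns with $\kappa_0=\pm1/R$ drive $n(z_i)$ to the two ends of $\Lambda_i$. This proves sharpness.

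(b) The vector $z_{i'}-z_i$ is the sum of the edge vectors between the two robots. On each edge, $d_x>\ell$ and $|d_y|\le\frac32\ell+\frac14\ell$. By (15), each edge vector makes an angle less than $\arctan\frac74+0.5<\pi/2$ with $\mathbf e_i$. All projections on $\mathbf e_i$ are therefore positive, and the first equals $d_x$.

(c) For a robot and its ancestor, use (b) and Theorem 1(c). For any other pair, use (a) and $|z_i-z_{i'}|\ge|n(z_i)-n(z_{i'})|$. ∎

*Remark 3 (Choice of tree).* In a formation of parallel columns, let each robot follow the one directly ahead in its column, if there is one. Condition (c) then asks only that different columns have separated lanes.

**Corollary 1.** *Assume (3), let the robots start in formation, and let $\beta=D/R_0\le1/3$. Put $V=\frac{1-\beta}{1-2\beta}\overline V_0$. Choose $\ell_i<a_i$ with $a_i+TV<\frac43\ell_i$, which is possible whenever $TV<a_i/3$. Then (10) holds and, for any number of robots,*
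$$0\le v_i\le V,\qquad |u_i|\le U_0+\frac{2\beta}{1-2\beta}\,\frac{\overline V_0}{T_1},\qquad |\omega_i|\le\frac1{1-2\beta}\,\frac{\overline V_0}{R_0}.$$
*Each interval $\Lambda_i$ lies within $0.6\,\beta\max_{i'}\ell_{i'}$ of the nominal offset $-\sum b$, where the sum runs from the leader to robot $i$.*

*Proof.* By (9), all radii are at least $(1-\beta)R_0$. Hence $\ell_i/\rho_i\le1/(2\sqrt2)$ and $\varepsilon_i<(|b_i|+\sqrt2\,\ell_i)/\rho_i$. Along a branch,
$$\sum\varepsilon_i<\frac{\beta}{1-\beta}\le\frac12 .$$
Since $\prod(1-\varepsilon_i)\ge1-\sum\varepsilon_i$, we get $\overline V_i\le V$. This gives (10), and the input bounds follow from Theorem 1.

Each edge moves an end of the lane away from its nominal position by
$$R_p^\pm-\sqrt{(R_p^\pm)^2-\ell_i^2}\le\frac{\ell_i^2}{1.9\,\rho_i}.$$
Sum this bound using $\sum\ell_i\le\beta R_0/\sqrt2$ and $\rho_i\ge2R_0/3$. ∎

As $\beta\to0$, the three input bounds tend to the leader's own bounds. For fixed $T$ and $\overline V_0$, any positive actuator margin therefore suffices once the turning radius is a large enough multiple of the formation size, and that multiple does not depend on $N$.

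### E. String Stability

**Proposition 1.** *Under the assumptions of Theorem 1, every edge has the following properties.*

*(a) In aligned straight motion, the transfer function from $v^p$ to $v$ is*
$$G(s)=\frac1{(T_1s+1)(T_2s+1)} .$$
*Its $\mathcal L_1$, $\mathcal L_2$ and $\mathcal L_\infty$ gains equal one.*

*(b) A closed interval that contains $k(0)$, $\mu(0)$ and all values of $\kappa^p$ contains $k(t)$ for all $t$.*

*(c) With $P=\phi-\tau k$,*
$$\int_0^t|\omega|\le\int_0^t|\omega^p|+|P(0)|+\tau|\mu(0)| .$$
*In particular, after a start in formation, no robot turns through a larger total angle than the leader.*

*Proof.* In (a), $\dot x=v^p-v$, so $\ddot v+gT\dot v+gv=gv^p$. The impulse response is nonnegative and has integral one. Part (b) is Lemma 1 applied to (7).

For (c), put $\gamma_1=v^p(1+\tau B)\ge0$ and $\gamma_2=v^p\tau B\ge0$. By (7) and $\psi=P+\tau\mu$,
$$\tau\dot\mu=\omega^p-\gamma_1\mu+\gamma_2k,\qquad \dot P=-\omega+\gamma_1\mu-\gamma_2k .$$
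Now $P$ has the sign of $k$, and $\omega$ has that sign or vanishes. So almost everywhere
$$\tau\tfrac d{dt}|\mu|\le|\omega^p|-\gamma_1|\mu|+\gamma_2|k|,\qquad \tfrac d{dt}|P|\le-|\omega|+\gamma_1|\mu|-\gamma_2|k| .$$
Add these inequalities and integrate. ∎

Parts (b) and (c) allow curved paths, lateral offsets and varying speed. They do not conflict with [9], since they concern steering, while the lanes of Theorem 3 still widen with depth.

## IV. Results and Evaluation

This section examines whether the gap restriction can be relaxed and evaluates the bounds on examples. All numbers come from the formulas above; no simulations are reported.

### A. Necessity of the Steering Law

Consider a memoryless steering law whose linearization is $\kappa=f(x)\,y$. Linearize (1) about aligned motion, and let primes denote derivatives with respect to the predecessor's arc length. Then $v/v^p=1-x'$ and
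$$y'=\psi-x(1-x')\kappa,\qquad \psi'=\kappa^p-(1-x')\kappa. \tag{18}$$

**Proposition 2.** *Let $f$ be $C^1$ and nowhere zero on an open interval $I\subset(0,\infty)$. Suppose that (18), started at $y=\psi=0$, satisfies $\sup|\kappa|\le\sup|\kappa^p|$ for every bounded $\kappa^p$ and every gap history in $I$ with $|x'|\le1$. Then, for some $\ell>0$,*
$$f(x)=\frac2{x^2-\ell^2}\qquad\text{and}\qquad I\subset(\ell,\sqrt2\,\ell].$$

*Proof.* For constant $x$ and $\kappa^p=1$, we have $\kappa''+fx\kappa'+f\kappa=f$. The response is unbounded if $f<0$, and it overshoots if $0<fx^2<4$. Hence $fx^2\ge4$, and $(\kappa,\psi)\to(1,x)$.

At this limit state, (18) gives
$$\kappa'=\Big(\frac1f\frac{df}{dx}+fx\Big)x' .$$
If the bracket were nonzero, one of the choices $x'=\pm1$ would drive $\kappa$ above $1$. By continuous dependence, the same would happen from nearby states, which are reached after a finite distance.

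Thus $d(1/f)/dx=x$, so $f=2/(x^2-c)$ for a constant $c$. The inequality $fx^2\ge4$ then gives $x^2/2\le c<x^2$ on $I$. ∎

A memoryless steering law that avoids amplification for every gap history therefore cannot allow a gap ratio above $\sqrt2$. Theorem 1 achieves $4/3$ in the nonlinear model. The proposition does not cover laws with memory, or laws that exploit a particular longitudinal loop.

### B. Certified Formations

We use the Gazebo parameters of [1]: $a=0.4$ m, $d_s=0.2$ m and $T=0.2$ s, with limits $0.3$ m/s, $1$ m/s² and $1$ rad/s. We choose $\ell=0.35$ m and $g=200$ s⁻². The leader may stop and restart freely, with $\overline V_0=0.2$ m/s and $U_0=0.4$ m/s². The robots start in formation.

| Formation | $R_0$ (m) | Speed bound (m/s) | Acceleration bound (m/s²) | Turn-rate bound (rad/s) | Certified pairs |
|---|---|---|---|---|---|
| Triangle of [1], $b=\pm0.3$ m | 2.5 | 0.247 | 0.95 | 0.12 | all 3 |
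| Three columns of ten followers, 0.3 m apart | 16 | 0.207 | 0.48 | 0.014 | all 465 |
| Single file of 1000 followers | 40 | 0.240 | 0.87 | 0.007 | all edges |

In the triangle, the longitudinal error stays below $5$ mm, the lateral error stays below $23$ mm, and the followers remain at least $0.55$ m apart. In the second formation, the head of each column follows the leader. Every lane lies within $42$ mm of its nominal position, so adjacent columns remain more than $0.21$ m apart.

In a single file, $R_i^\pm=\sqrt{R_0^2-i\ell^2}$ and
$$\sum\varepsilon_i\le\frac{2N\ell^2}{R_0^2-N\ell^2} .$$
Input feasibility and edge safety therefore need a turning radius only of order $\sqrt N\,\ell$. Theorem 3 does not apply to the third example, where the leader could loop back onto its own tail.

## V. Conclusions

This paper replaced the feasibility assumption in the safety theorem of [1] with conditions that can be checked before deployment. Under (3), (10) and the stated initial conditions, a static range-and-bearing law provides (i) bounded inputs and edge safety for all time, (ii) exponential convergence when the leader cruises on a line or a circle, and (iii) string-stable steering on curved paths. Under the further hypotheses of Theorem 3, it also provides (iv) exact lanes and safety for all pairs.

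These guarantees have costs relative to the unsaturated result of [1]. The initial set is smaller, the gap ratio must stay below $4/3$, and the lateral error is neither reduced by the gain nor corrected while the predecessor stands still. Acquiring the formation from distant states, allowing larger gap ratios, and accounting for measurement noise remain open.
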